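# Almost-Rational Learning of Equilibrium with Observable Paradigm Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian players of an infinitely repeated finite game use continuous, fully mixed perturbed best responses. Each may abandon his prior once, for a common fallback belief, if it fails a test based on observed play. Call a prior *protected* if it gives at most a prescribed small probability to its own rejection. We construct tests under which beliefs and strategies converge almost surely to the set of perturbed equilibria, for all payoffs and all priors. These tests protect every prior of one player and any given learnable class of priors of the others. Every prior of every player can be protected if convergence is required only for almost all types drawn independently from given laws. With two players, and assuming the continuum hypothesis or Martin's axiom, full protection is compatible with convergence from all priors. Already with two actions each, this is impossible for Borel tests, and with three or more players it is impossible for any tests. *Journal of Economic Literature* Classification: C73; D83.

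*Key Words:* Repeated games; Bayesian learning; paradigm shifts; testing of forecasts; merging.

## 1 Introduction

The equilibrium convergence theorem of Kalai and Lehrer (1993) needs a "grain of truth" in the players' priors, and this is hard to guarantee (Foster and Young 2001, Nachbar 2005). Norman (2012) dispenses with it by allowing occasional non-Bayesian *paradigm shifts*. His theorem asserts convergence in probability to equilibrium from arbitrary priors. However, his players shift according to whether the true strategies are approximately absolutely continuous with respect to their beliefs, and a player who sees only actions cannot check this. Can he decide from observed play alone when to give up his prior?

The question has content only if he is reluctant to do so, since otherwise everyone could simply be handed a better prior. Following Weinstein (2011), we ask that the player should consider a shift unlikely; see also Ortoleva (2012). A prior is *protected* if it gives probability at most $\alpha$ to ever being abandoned.

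Theorem 1 obtains almost sure convergence with at most one shift per player, triggered by observed play, in three settings.

- With any number of players, convergence holds from all priors. Every prior of one player is protected, as is any given learnable class of priors of the others.
- With any number of players, all priors are protected. Convergence holds for almost all types drawn independently from arbitrary given laws.
- With two players, under the continuum hypothesis or Martin's axiom, all priors are protected and convergence holds from all priors.

Theorem 2 shows that the last conclusion is false for Borel tests, and false for all tests once there is a third player. Theorem 3 returns to random shifts with an unobservable trigger like Norman's. Under further conditions on responses and on the law of new beliefs, it gives finitely many shifts and almost sure convergence from all priors.

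Our players can be $\eta$-optimal after every history, whereas Norman's optimize only ex ante. Their payoff perturbations are arbitrarily small but fixed, and the limit is the set of exact equilibria of the perturbed game.

The closest other results are those of Foster and Young (2003) and Noguchi (2015a). The former use observable tests on finite-memory beliefs. Those tests eventually reject even correct beliefs, and play is near equilibrium most of the time. Noguchi constructs, for each $\varepsilon$, one profile of priors that leads almost surely to $\varepsilon$-equilibrium in all slightly perturbed games. Our fallback belief is also specially constructed, but the players need not start from it, and some may keep arbitrary priors forever while others shift. Norman (2022) treats a restricted class of games, and Wyeth, Hutter, Leike, and Taylor (2025) and Kang (2026) work with a grain of truth.

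Several of our tools are borrowed. Lemma 2 is an infinite-horizon form of defensive forecasting (Levin 1976, Vovk, Takemura, and Shafer 2005), close to the market of traders in Garrabrant et al. (2016). Kakade and Foster (2008) and Foster and Hart (2018) use related fixed points to obtain Nash play of a stage game. The well-ordering in Theorem 1(c) is a device of Sierpiński (1934). Dekel and Feinberg (2006) use the continuum hypothesis to test a single forecaster, and Pomatto (2021) studies which classes of forecasts are testable. Theorem 2(b) adapts the link between calibration and correlated equilibrium in Foster and Vohra (1997).

## 2 Bayesian Learning with Tested Beliefs

There are $n\ge2$ players with finite action sets $X_i$, each having at least two elements. Let $X=\prod_iX_i$. Actions are publicly observed. Write $H=\bigcup_{t\geq 0}X^t$ for the set of finite histories, $\Omega=X^{\mathbb N}$ for the set of paths, and $h_t=(x^1,\dots,x^t)$ for the first $t$ periods of a path.

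Player $i$'s behavior strategies form the set $\Sigma_i=\Delta(X_i)^H$. Put $\Sigma=\prod_i\Sigma_i$ and $\Sigma_{-i}=\prod_{j\ne i}\Sigma_j$. A profile $s$ induces a measure $\mu_s$ on $\Omega$, and its continuation after $h$ is $(s|h)(h')=s(hh')$. With $\|\cdot\|$ the maximum norm, the metric

$$d(s,s')=\sum_{k\ge0}2^{-k-1}\max_{h\in X^k}\|s(h)-s'(h)\|$$

gives each of these spaces its compact product topology. Profiles that are close in $d$ induce weakly close play in the sense of Sandroni (1998).

A *belief* of player $i$ is an element $\beta\in\Sigma_{-i}$, and Bayesian updating after $h$ turns it into $\beta|h$. A *response* is a continuous map $R_i:\Sigma_{-i}\to\Delta(X_i)$ with fully mixed values. It yields the strategy

$$A_i(\beta)(h)=R_i(\beta|h).$$

By compactness, any profile of responses gives every action probability at least some $\kappa>0$. The map $A(s)=(A_i(s_{-i}))_i$ is continuous and satisfies $A(s)|h=A(s|h)$. Its fixed points form the set $E$ of *equilibria*.

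The leading example is the logit response for payoffs $u_i$, discount factor $\rho_i\in(0,1)$ and noise level $\lambda>0$. It is $R_i(\beta)(x_i)\propto e^{Q(\beta,x_i)/\lambda}$, where

$$Q(\beta,x_i)=\sum_{x_{-i}}\beta(\emptyset)(x_{-i})\big[u_i(x)+\rho_iV(\beta|x)\big],\qquad V(\beta)=\lambda\log\sum_{x_i}e^{Q(\beta,x_i)/\lambda}.$$

These equations define a $\rho_i$-contraction on continuous functions $V$, so $R_i$ is a response. After every history, $A_i(\beta)$ maximizes the expected discounted sum of $u_i$ plus $\lambda$ times the entropy of the player's mixed action. It is therefore an $\eta$-best response after every history, in average payoffs, with $\eta=\lambda\max_i\log|X_i|$. The members of $E$ are then subgame-perfect $\eta$-equilibria of the unperturbed game.

A player with belief $\beta$ expects play to follow the *paradigm* $(A_i(\beta),\beta)\in\Sigma$. His initial paradigm $b^i=(A_i(\beta^i),\beta^i)$ is his *prior*, and $(R_i,\beta^i)$ is his *type*. At a *paradigm shift* he adopts a new belief and responds to that instead. Let $b^i_t$ be the continuation after $h_t$ of the paradigm he uses in period $t+1$. *Convergence* is the event that

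$$\min_{e\in E}\max_i d(b^i_t,e)\to0 .$$

Thus all strategies and all beliefs approach a common equilibrium, which may vary with $t$.

An *observable rule* determines a player's shifts and new beliefs from his own type, the public history and a private sequence of fair coin tosses. For each type it is measurable in the tosses. Let $\tau_i$ be the date of his first shift. The rule is *Borel* if, for each response, $\tau_i$ is jointly Borel in the prior, the tosses and the path. The *size* $\alpha_i(b)$ is the probability that $\tau_i<\infty$ when the prior is $b$ and the path has law $\mu_b$. Given $\alpha\in(0,1)$, the prior is *protected* if $\alpha_i(b)\le\alpha$.

Protection keeps the process close to ordinary Bayesian learning when the priors contain a grain of truth. Suppose that the initial strategies $a$ satisfy $\mu_{b^i}\ge w\mu_a$ for every $i$, and that all the priors are protected. Play follows $a$ until the first shift, so the probability that anyone ever shifts is at most $n\alpha/w$.

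For strategies, or tuples of strategies, write $s\sim s'$ for the event that $\|s(h_t)-s'(h_t)\|\to0$. Our first lemma reduces convergence to events of this kind.

**Lemma 1** *Let $\sigma\in\Sigma$ give every action probability at least $\kappa>0$ after every history. For any fixed tuples $s,s'$ and beliefs $\beta,\beta',\beta^1,\dots,\beta^n$, the following hold $\mu_\sigma$-almost surely.*

*(i) If $s\sim s'$, then $d(s|h_t,s'|h_t)\to0$. In particular, $\beta\sim\beta'$ implies $A_i(\beta)\sim A_i(\beta')$.*

*(ii) If $\beta^i\sim\sigma_{-i}$ and $A_i(\beta^i)\sim\sigma_i$ for every $i$, then there are $e_t\in E$ with $d\big((A_i(\beta^i),\beta^i)|h_t,e_t\big)\to0$ for every $i$.*

**Proof.** (i) Fix $w\in X^k$, with $k\ge1$, and a rational $\varepsilon>0$. Suppose that $\|s(h_tw)-s'(h_tw)\|>\varepsilon$ for infinitely many $t$. Infinitely many of these dates lie in one residue class modulo $k$. Given $h_t$, the next $k$ action profiles form $w$ with probability at least $\kappa^{nk}$. By Lévy's conditional Borel–Cantelli lemma, applied along each residue class, $h_{t+k}=h_tw$ at infinitely many of these dates almost surely. This rules out $s\sim s'$. There are countably many pairs $(w,\varepsilon)$, which proves the first claim. The second follows from uniform continuity of $R_i$.

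(ii) By (i), $\sigma_i\sim A_i(\beta^i)\sim A_i(\sigma_{-i})$ for every $i$. By (i) again, $d(\sigma|h_t,A(\sigma|h_t))\to0$. Every limit point of $\sigma|h_t$ therefore lies in $E$, and compactness gives $d(\sigma|h_t,E)\to0$. Finally, apply (i) to $(A_i(\beta^i),\beta^i)\sim\sigma$. ■

Beliefs will be tested by betting against them. A *rival* is a pair $(j,F)$, where $F:\Sigma\to\Sigma_j$ is continuous. It answers the paradigm $s$ with the alternative forecast $F(s)$ of player $j$'s behavior. A family of rivals is *separable* if, for each $j$, it has a countable dense subfamily in the distance $\sup_{s,h}\|F(s)(h)-F'(s)(h)\|$. We use two examples:

- $\mathcal A$ consists of the rivals $(j,\ s\mapsto A_j(s_{-j}))$, for all players $j$ and all possible responses $R_j$. It is separable because the space of continuous functions on a compact metric space is separable.
- For $g\in\Sigma$, the family $[g]$ consists of the $n$ constant rivals $(j,g_j)$.

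**Lemma 2** *For each nonempty separable family $\mathcal F$ there is a function $W=W^{\mathcal F}:\Sigma\times H\to(0,\infty)$, continuous in its first argument, with the following properties.*

*(i) For every $s$, the process $W(s,h_t)$ is a $\mu_s$-martingale starting at $1$.*

*(ii) For all $s,\sigma\in\Sigma$ and $(j,F)\in\mathcal F$, it is $\mu_\sigma$-almost surely true that*

$$\sup_tW(s,h_t)<\infty\ \text{ and }\ \sigma_j\sim F(s)\quad\Longrightarrow\quad\sigma_j\sim s_j .$$

*(iii) There is a profile $c$ with $W(c,h)\le1$ for every $h$.*

**Proof.** Enumerate by $k=1,2,\dots$ the quadruples $(j,F',y,\varepsilon)$, where $(j,F')$ belongs to a countable dense subfamily, $y\in X_j$ and $\varepsilon\in\{1/2,1/3,\dots\}$. Define the stake

$$\theta_k(s,h)=\varepsilon\max\{F'(s)(h)(y)-s_j(h)(y)-3\varepsilon,\,0\}\in[0,\varepsilon].$$

Put $W_k(s,\emptyset)=1$ and

$$W_k(s,hx)=W_k(s,h)\big[1+\theta_k(s,h)\big(\mathbf 1\{x_j=y\}-s_j(h)(y)\big)\big].$$

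Let $W=\sum_k2^{-k}W_k$. Since $0<W_k(s,h_t)\le(3/2)^t$, the series converges uniformly in $s$. Continuity and (i) follow.

For (ii), fix $y$ and $\varepsilon$. Choose $F'$ in the dense subfamily within $\varepsilon/2$ of $F$, and let $k$ be the corresponding index. Write

$$\theta_t=\theta_k(s,h_t),\qquad v_t=\sigma_j(h_t)(y)-s_j(h_t)(y),\qquad S_T=\sum_{t<T}\theta_t,$$

$$M_T=\sum_{t<T}\theta_t\big(\mathbf 1\{x^{t+1}_j=y\}-\sigma_j(h_t)(y)\big).$$

Under $\mu_\sigma$, the process $M$ is a martingale whose increment at $t$ has conditional variance at most $\theta_t$. Dividing that increment by $1+S_{t+1}$ gives an $L^2$-bounded martingale, because $\sum_t\theta_t/(1+S_{t+1})^2\le1$. Kronecker's lemma then gives $M_T/S_T\to0$ almost surely on $\{S_\infty=\infty\}$.

Now suppose that $\sigma_j\sim F(s)$. For large $t$ we have $\|\sigma_j(h_t)-F'(s)(h_t)\|\le\varepsilon$, so $\theta_t>0$ implies $v_t>2\varepsilon$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

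$$\log W_k(s,h_T)\ \ge\ M_T+\sum_{t<T}\theta_t(v_t-\varepsilon)\ \ge\ M_T+\varepsilon S_T-O(1).$$

If $W$ is bounded along the path, so is $W_k$, and hence $S_\infty<\infty$. Then $\theta_t\to0$, which gives $\limsup_tv_t\le4\varepsilon$. This holds for every $\varepsilon$ and every $y$. The differences $v_t$ sum to zero over $y$, so $\sigma_j\sim s_j$.

For (iii), let $D_j(s,h)(y)$ be the sum of $2^{-k}W_k(s,h)\theta_k(s,h)$ over the indices with player $j$ and action $y$. It is continuous in $s$, and

$$W(s,hx)-W(s,h)=\sum_j\big[D_j(s,h)(x_j)-D_j(s,h)\cdot s_j(h)\big].$$

Map $s$ to the profile whose $(j,h)$ component is the Euclidean projection of $s_j(h)+D_j(s,h)$ onto $\Delta(X_j)$. This is a continuous self-map of the compact convex set $\Sigma$, so the Schauder–Tychonoff theorem gives a fixed point $c$. The projection inequality says that $D_j(c,h)\cdot(p-c_j(h))\le0$ for all $p\in\Delta(X_j)$. Thus $W(c,\cdot)$ never increases along a path. ■

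A class $\mathcal C\subset\Sigma$ is *learnable* if some profile $g$ weakly merges with all its members, that is, $\mu_b(b\sim g)=1$ for every $b\in\mathcal C$. Noguchi (2015b) characterizes such classes.

Every class that is separable in the distance $\sup_h\|b(h)-b'(h)\|$ is learnable: apply Lemma 2 to $\bigcup_{b\in\mathcal C}[b]$, with $s=c$ and $\sigma=b$. The map $(R_i,\beta)\mapsto A_i(\beta)$ is continuous in the uniform distances. Hence a single learnable class contains every prior whose belief has finite memory or is computable, whatever the player's response.

## 3 Convergence with a Single Shift

Let $\operatorname{add}(\mathcal N)$ be the least number of Lebesgue-null sets whose union is not null. It is always at least $\aleph_1$. It equals the cardinality of the continuum under the continuum hypothesis, and more generally under Martin's axiom (Martin and Solovay 1970). We give responses the uniform topology.

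**Theorem 1** *Fix the action sets and $\alpha\in(0,1)$. In each case below there are a profile $c$ and deterministic observable rules with the stated properties. Under these rules each player $i$ shifts at most once, to the belief $c_{-i}$, at a date determined by his own prior and the public history.*

*(a) Let $\mathcal C$ be any learnable class. The rules are Borel. They protect every prior of player 1, and every prior in $\mathcal C$ of the other players. Convergence is almost sure for all responses and all priors.*

*(b) For each $j\ge2$, let $P_j$ be any Borel probability measure on player $j$'s types. The rules are Borel and protect every prior of every player. For each type of player 1, convergence is almost sure for $P_2\times\dots\times P_n$-almost all types of the others.*

*(c) Let $n=2$, and let $\mathcal D\subset\Sigma$ be any set of cardinality at most $\operatorname{add}(\mathcal N)$. The rules protect every prior in $\mathcal D$ of both players, and convergence is almost sure for all responses and all priors. Under the continuum hypothesis or Martin's axiom, one may take $\mathcal D=\Sigma$.*

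**Proof.** Take $c$ from Lemma 2(iii) for the family $\mathcal A\cup[g]$, where $g$ will be specified in each case.

Given the types and the rules, actual play follows a behavior strategy profile $\sigma$. Here $\sigma_i$ agrees with $A_i(\beta^i)$ before $\tau_i$ and with $A_i(c_{-i})$ from then on, so its probabilities are at least $\kappa$. Unless another measure is named, statements below hold $\mu_\sigma$-almost surely.

Let $\bar\beta^i$ be player $i$'s final belief: $\beta^i$ if $\tau_i=\infty$, and $c_{-i}$ otherwise. It takes at most two values, so the lemmas apply to it. We have $\sigma_i\sim A_i(\bar\beta^i)$. By Lemma 1(ii), it suffices to show that $\bar\beta^i\sim\sigma_{-i}$ for every $i$.

Call player $i$ *aligned* on a path if $\bar\beta^i\sim c_{-i}$. In that case Lemma 1(i) gives $\sigma_i\sim A_i(c_{-i})$. Lemma 2(ii), with $s=c$ and a rival from $\mathcal A$, then shows that

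$$i\text{ is aligned}\quad\Longrightarrow\quad\sigma_i\sim c_i. \tag{1}$$

In particular, convergence holds wherever all players are aligned.

We use two tests of a prior $b$. The *betting test* calls for a shift at the first $t$ with $W^{[c]}(b,h_t)\ge1/\alpha$. By Lemma 2(i) and the maximal inequality for nonnegative martingales, it protects every prior. If player $i$ shifts, or if $W^{[c]}(b^i,h_t)$ is bounded, then for $j\ne i$,

$$\sigma_j\sim c_j\quad\Longrightarrow\quad\bar\beta^i_j\sim c_j. \tag{2}$$

This is immediate in the first case and follows from Lemma 2(ii) in the second. Hence (2) holds for any player who uses the betting test.

For the *agreement test*, put $r_t=\|b(h_t)-c(h_t)\|$. For $k\ge1$, let $T_k(b)$ be the least $T$ such that

$$\mu_b\Big(r_t\to0\ \text{ and }\ \sup_{t\ge T}r_t>1/k\Big)\le\alpha2^{-k}.$$

Such a $T$ exists because these events decrease to the empty set. The player shifts at the first $t$ for which some $k$ satisfies $t\ge T_k(b)$ and $r_t>1/k$. He is aligned whether or not he shifts, and the size of the test is at most $\alpha+1-\mu_b(b\sim c)$.

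The betting test is Borel by continuity of $W^{[c]}$. The agreement test is Borel because $b\mapsto\mu_b$ is a Borel kernel.

*Part (a).* Let $g$ weakly merge with every member of $\mathcal C$. Player 1 uses the betting test, and the others use the agreement test. For $b\in\mathcal C$, apply Lemma 2(ii) with $s=c$, $\sigma=b$ and the rivals $[g]$. It gives $\mu_b(b\sim c)=1$, so $b$ is protected. Whatever their priors, players $2,\dots,n$ are aligned. By (1) and (2), so is player 1.

*Part (b).* Everyone uses the betting test. For $j\ge2$, let $\ell_j(h)$ be the product of the probabilities that $A_j(\beta^j)$ gives to player $j$'s own actions along $h$. Define

$$g_j(h)=\frac{\int\ell_j(h)\,A_j(\beta^j)(h)\,dP_j}{\int\ell_j(h)\,dP_j},$$

and let $g_1$ be arbitrary. Multiplying along histories gives, for every fixed $s_{-j}$,

$$\mu_{(g_j,s_{-j})}=\int\mu_{(A_j(\beta^j),s_{-j})}\,dP_j. \tag{3}$$

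Fix player 1's type. We claim that, for almost all types of the others, $\bar\beta^i_j\sim c_j$ whenever $j\ge2$ and $i\ne j$. On paths where $j$ shifts, this follows from (1) and (2).

For the remaining paths, fix all types except $j$'s. This fixes $\sigma_{-j}$ and the event $B=\{\tau_i=\infty,\ \beta^i_j\not\sim c_j\}$. Under $\mu_{(g_j,\sigma_{-j})}$, Lemma 2(ii) with $s=c$ and the rivals $[g]$ gives $g_j\sim c_j$ almost surely. A second application, with $s=b^i$ and the family $[c]$, shows that $B$ is null for this measure. By (3), $B$ is null under $\mu_{(A_j(\beta^j),\sigma_{-j})}$ for $P_j$-almost every type of $j$. That measure agrees with $\mu_\sigma$ on $\{\tau_j=\infty\}$. All the probabilities involved are Borel in the types, so Fubini's theorem proves the claim.

The claim makes player 1 aligned. Then (1) gives $\sigma_1\sim c_1$, and (2) gives $\bar\beta^i_1\sim c_1$ for every $i\ge2$. Together with the claim, this makes everyone aligned.

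*Part (c).* Let $g$ be arbitrary. Well-order $\mathcal D$ by a relation $\preceq$ of least possible order type. Each set $\{b':b'\preceq b\}$ then has fewer than $\operatorname{add}(\mathcal N)$ elements. For $b\in\mathcal D$, let $N(b)$ be the set of paths on which at least one of the processes

$$W^{\mathcal A}(b,h_t),\qquad W^{[c]}(b,h_t),\qquad W^{[b']}(b,h_t)\quad(b'\preceq b)$$

is unbounded. By Lemma 2(i), $N(b)$ is a union of fewer than $\operatorname{add}(\mathcal N)$ sets that are $\mu_b$-null.

This union is itself $\mu_b$-null. It contains no atom of $\mu_b$. The nonatomic part of $\mu_b$, if nonzero, is after normalization Borel isomorphic to Lebesgue measure on $[0,1]$ (Kechris 1995, Theorem 17.41).

Choose an open set $U(b)\supset N(b)$ with $\mu_b(U(b))\le\alpha$. A player with prior $b\in\mathcal D$ shifts at the first $t$ at which every continuation of $h_t$ lies in $U(b)$. He shifts exactly on $U(b)$, so his prior is protected. If he never shifts, all the displayed processes are bounded. A player whose prior is outside $\mathcal D$ uses the agreement test.

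Suppose first that some player $j$ is aligned, so that $\sigma_j\sim c_j$ by (1). His opponent either uses the agreement test or satisfies (2). Both players are then aligned, and convergence follows.

Otherwise both priors lie in $\mathcal D$ and neither player shifts. By symmetry, suppose that $b^1\preceq b^2$. Along the path $\sigma_1$ coincides with $b^1_1$, and $W^{[b^1]}(b^2,h_t)$ is bounded. Lemma 2(ii) gives

$$\beta^2\sim\sigma_1\sim b^1_1 .$$

By Lemma 1(i), it follows that $\sigma_2\sim A_2(\beta^2)\sim A_2(b^1_1)$. The last strategy is $F(b^1)$ for a rival $(2,F)\in\mathcal A$. Since $W^{\mathcal A}(b^1,h_t)$ is bounded, Lemma 2(ii) gives $\beta^1\sim\sigma_2$. Both final beliefs are therefore asymptotically correct, as required.

The final assertion holds because $\Sigma$ has the cardinality of the continuum. ■

The last argument shows what is special about two players. Only one of them needs to test against the other's initial strategy. If he passes, he is responding to that strategy, and the other player can test against such responses because he knows his own strategy.

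## 4 Limits to Protection

We now allow arbitrary observable rules. They may randomize, shift any number of times and adopt any new beliefs.

**Theorem 2** *Let $X_i=\{-1,1\}$ for every $i$.*

*(a) If $n\ge3$, there are logit responses and distinct equilibria $e^z$, $z\in\{-1,1\}^{\mathbb N}$, with the following property. Fix any observable rules and any priors of players $3,\dots,n$. For all but countably many $z$, if players 1 and 2 have the prior $e^z$, then convergence has probability at most $\alpha_1(e^z)+\alpha_2(e^z)$.*

*(b) If $n=2$, there are logit responses with the following property. For any Borel observable rules, there are priors from which convergence has probability at most $\sup_b\alpha_1(b)+\sup_b\alpha_2(b)$.*

**Proof.** Let $u_1=u_2=x_1x_2$, let $u_k=0$ for $k\ge3$, and take $\lambda=1/4$ with any discount factors. Players $k\ge3$ mix uniformly whatever they believe. Suppose that player 1 or 2 expects the other's mean action in period $t$ to be $m_t$ regardless of the history. His continuation value is then independent of current actions, and his own mean action in period $t$ is $\tanh(4m_t)$.

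(a) Let $m>0$ solve $m=\tanh(4m)$. In $e^z$, players 1 and 2 have mean action $mz_t$ in period $t$, and the others mix uniformly. Then $e^z\in E$, and play follows $e^z$ until player 1 or 2 shifts. The probability that either does so is at most $\alpha_1(e^z)+\alpha_2(e^z)$.

Let $\hat z_t$ be the sign of player 3's forecast of player 1's mean action in period $t$. It is a function of $h_{t-1}$ and player 3's tosses, and this function does not depend on $z$. If neither 1 nor 2 shifts, convergence requires $\hat z_t=z_t$ for all large $t$. It suffices to show that this event has positive probability, under $\mu_{e^z}$ with independent tosses, for only countably many $z$.

Suppose that it has positive probability. Apply Lévy's zero–one law to the event that there are no mistakes after a suitably large date. This gives a date $t$, a history $h\in X^t$ and a string $v$ of the first $t$ tosses such that

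$$\Pr\nolimits_z(\hat z_r=z_r\text{ for all }r>t\mid h,v)>1/2 .$$

The triple $(h,v,(z_1,\dots,z_t))$ determines $z$. Indeed, suppose that $z$ and $z'$ share it and first differ at $r>t$. Then $\hat z_r$ has the same conditional law under both, yet takes each of two values with probability above $1/2$. There are only countably many triples, which proves (a).

(b) Now let $m>0$ solve $m=\tanh(2m)$. Draw pairs of signs $(z^1_t,z^2_t)$ independently over $t$, with uniform marginals and with $z^1_t=z^2_t$ having probability $3/4$. Give player $i$ the belief that his opponent's mean action in period $t$ is $mz^i_t/2$. His own mean action is then $mz^i_t$.

Consider the process in which shifts are suppressed. Conditional on $z^i$ alone, all actions are independent, player $i$'s have means $mz^i_t$, and his opponent's have means $mz^i_t/2$. The conditional law of the path is therefore exactly $\mu_{b^i}$. Since the rules are Borel, we may integrate over $z^i$ to obtain $\Pr(\tau_i<\infty)\le\sup_b\alpha_i(b)$.

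Hence, for some realization of $(z^1,z^2)$, the probability that either player shifts is at most the sum of these two bounds. If neither shifts, each player's forecast of the other's mean action is wrong by at least $m/2$ in every period. ■

Take $\alpha<1/2$ and require almost sure convergence from all priors. Theorem 2 shows that the full protection in Theorem 1(a) cannot be extended to a second player by Borel rules, or by any rules if $n\ge3$. For $n\geq3$, it also shows that a set of the equilibria $e^z$ can be protected for both players 1 and 2 only if it is countable. Countable sets are learnable, so Theorem 1(a) is sharp on this family. By contrast, Theorem 1(c) protects any $\aleph_1$ priors for two players without any additional axiom. We do not know whether the usual axioms alone suffice to protect all their priors.

## 5 Convergence with Random Shifts

Finally, consider random shifts with an unobservable trigger. Given current beliefs $\beta^1,\dots,\beta^n$ and strategies $a=(A_i(\beta^i))_i$, call player $i$ *accurate* at date $t$ if

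$$\mu_a(\beta^i\sim a_{-i}\mid h_t)=1 .$$

This is our counterpart, with zero tolerance, of Norman's approximate absolute continuity. Let $\nu_i$ be the law on $\Sigma_{-i}$ under which the forecasts $\beta_j(h)$ are independent and uniform on their simplices. Take $c$ from Lemma 2(iii) for the family $\mathcal A$.

Fix $0<\underline\pi\le\bar\pi<1$ and $\delta\in(0,1/2]$. At each date, accurate players keep their beliefs. Given the past, the other players shift independently, with probabilities in $[\underline\pi,\bar\pi]$. Those who shift draw new beliefs independently, from possibly history-dependent laws

$$f_i\ \ge\ \delta\,(\nu_i+\mathbf 1_{c_{-i}}),$$

where $\mathbf 1_{c_{-i}}$ is a point mass. The next period is then played. These laws are flexible in Norman's sense, and every law is within $2\delta$ of one of them in total variation.

**Theorem 3** *Suppose that each $R_i$ is nonconstant. Suppose also that there are $C<\infty$ and $\rho\in(0,1)$ such that $\|R_i(\beta)-R_i(\beta')\|\le C\rho^k$ whenever $\beta$ and $\beta'$ agree at all histories shorter than $k$. Then there is $q>0$, independent of the priors, such that the probability of any shift at or after date $2k$ is at most $(1-q)^k$. Convergence is almost sure from all priors.*

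Logit responses satisfy the geometric bound by contraction. They are nonconstant whenever the payoff difference between some two of the player's actions depends on his opponents' actions.

**Proof.** If everyone is accurate at some date, then everyone remains so, because every finite continuation has positive probability. There are no further shifts, and Lemma 1(ii) gives convergence. Moreover, if all players hold the beliefs $c_{-i}$, then all are accurate by Lemma 2(ii). It is enough to show that, from any position, everyone is accurate two dates later with probability at least some $q>0$.

First, there is $\gamma>0$ such that

$$\nu_i\big\{\beta:\ \|\beta(\emptyset)-p\|>\gamma\ \text{ and }\ \|R_i(\beta)-p^j\|>\gamma\text{ for all }j\ne i\big\}\ge\gamma \tag{4}$$

for every $i$, every $p\in\prod_{j\ne i}\Delta(X_j)$ and all $p^j\in\Delta(X_i)$. To see this, fix $p$ and the $p^j$. The range of $R_i$ is connected and is not a point, so it is infinite. The open set on which $R_i$ differs from every $p^j$ is therefore nonempty, and it meets the dense open set $\{\beta(\emptyset)\ne p\}$. Since $\nu_i$ has full support, (4) holds for some $\gamma$. After halving $\gamma$, it holds in a neighborhood of the chosen parameters. Compactness gives one $\gamma$ for all of them.

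Suppose that player $i$ is inaccurate at date $t_0$. We may regard a draw from $f_i$ as being, with probability $\delta$, a draw from $\nu_i$. So with probability at least $\underline\pi\delta(1-\bar\pi)^{n-1}$, he alone shifts and his new belief $\beta$ is drawn from $\nu_i$. Condition on this, and consider the process with later shifts suppressed.

Given $h_t$, with $t\geq t_0$, the density of $\beta$ with respect to $\nu_i$ is proportional to

$$L(\beta)=\prod_{r=t_0}^{t-1}R_i(\beta|h_r)(x_i^{r+1}).$$

Changing $\beta$ only at $h_t$ and its extensions changes the factor indexed by $r$ by at most $C\rho^{t-r}$. Each factor is at least $\kappa$, so $L$ changes by a factor of at most $K=\exp\big(C/(\kappa(1-\rho))\big)$. Under $\nu_i$, the continuation $\beta|h_t$ has law $\nu_i$ and is independent of the remaining coordinates. Its conditional law given $h_t$ is therefore at least $\nu_i/K$.

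Apply (4) with $p=a_{-i}(h_t)$ and $p^j=\beta^j_i(h_t)$. At each date $t\geq t_0$, all $n$ players have forecast errors above $\gamma$ with probability at least $\gamma/K$. The event $B$ that this happens infinitely often then has probability at least $\gamma/K$. Consequently, $\Pr(B\mid\beta,h_{t_0+1})>0$ with probability at least $\gamma/K$, and in that case every player is inaccurate at date $t_0+1$. They then all shift to the beliefs $c_{-j}$ with probability at least $(\underline\pi\delta)^n$. We may take

$$q=(\underline\pi\delta)^{n+1}(1-\bar\pi)^{n-1}\gamma/K. \qquad\blacksquare$$

Flexibility alone is not enough for this process. Suppose that $f_i=\nu_i$ for every $i$. The lower bound $\nu_i/K$ remains valid if we also condition on the forecasts made earlier along the path. Against any fixed opposing strategies, a drawn belief therefore almost surely assigns a given action probability below $\kappa/2$ infinitely often. The countably many draws can be generated independently in advance, so a player who has shifted once stays inaccurate forever. At each later date he draws afresh with probability at least $\underline\pi$, and the new forecast errs by at least $\kappa/2$ with a fixed positive probability. If anyone starts out inaccurate, convergence fails even in probability.
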